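# Evolution Enables Transfer: A Sharp Threshold for Aligning Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic transfer learning reuses the labels of an evolving source graph on an evolving target graph, whose features may be written in different coordinates. Existing generalization bounds assume that the coordinates have been matched, and they grow with the number of timestamps. We ask when the coordinates can be matched at all.

We study sparse graphs with $d$-dimensional Gaussian features, halfspace labels and jointly Gaussian edge affinities of known temporal correlation. The two domains share no nodes, and their coordinates differ by an unknown orthogonal map. Let $\Lambda$ be the sum of the squared canonical correlations between the two affinity trajectories. As $d\to\infty$ with the number of timestamps fixed, transfer has a sharp threshold at $\Lambda=1$.

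If $\Lambda<1$, the whole source carries $O(1)$ nats about the whole target, and no learner with $o(d)$ target labels beats guessing. If $\Lambda>1$ and the graphs have at least $d^{2+\gamma}$ nodes for some $\gamma>0$, a polynomial-time spectral method reaches error $\pi^{-1}\arcsin\Lambda^{-1/2}$ with any diverging number of target labels. In this model, static domains with any fixed correlation $\rho<1$ admit no transfer, while co-evolving domains admit it after more than $\rho^{-2}$ timestamps.

## 1. Introduction

Node labels are expensive, so it is common to borrow them from a related graph. Wu et al. (2023) analyzed such transfer for static graphs, and Wu and He (2022) analyzed it for evolving domains with independent samples. Wang et al. (2024) combined the two settings in *dynamic non-IID transfer learning on graphs*. Their method, EvoluNet, gives each domain its own encoder, uses that encoder at every timestamp, and trains the two encoded sequences to look alike.

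The accompanying theory bounds the error of a classifier on a common feature space. It does not say whether the right encoders can be found, and matching a single pair of distributions can produce the wrong ones (Ben-David et al., 2010; Zhao et al., 2019). An evolving graph offers more evidence, because one encoder has to explain all its snapshots. This raises our question: *how many snapshots of two imperfectly related graphs are needed before labels can be carried from one to the other?*

There are three obstacles.

*C1. Discrepancy.* Identifiability results typically assume that the true encoder matches the domains exactly. Here a constant fraction of every snapshot is specific to its domain.

*C2. Computation.* The encoder has order $d^2$ parameters, the matching objective is nonconvex, and no paired nodes are available to start from.

*C3. Sparsity.* Each node has only a constant expected number of edges.

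We resolve all three in a Gaussian model. For C1, we bound the information shared by the domains by counting polynomial invariants. For C2, we construct a spectral method that succeeds as soon as this count grows exponentially, and we compute its limiting accuracy. For C3, we show that the method tolerates the estimation error left by one round of message passing. To our knowledge, this is the first sharp threshold for the number of snapshots needed to align two domains with a non-vanishing discrepancy.

## 2. Preliminary

Table 1 lists the main symbols. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector. On $d\times d$ matrices we use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/d$ and $\|X\|_2^2=\langle X,X\rangle$. A GOE matrix is a centered symmetric Gaussian matrix $Z$ with
$$\mathbb E Z_{ab}Z_{ce}=(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})/d .$$

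*Table 1. Symbols.*

| Symbol | Description |
|---|---|
| $T,\ N,\ d$ | timestamps, nodes per graph, feature dimension |
| $n$ | number of target labels |
| $O$ | unknown orthogonal map between the feature spaces |
| $\theta,\ O\theta$ | source and target label directions |
| $\Sigma$ | correlation matrix of the $2T$ snapshots |
| $\rho_1,\dots,\rho_m$ | nonzero canonical correlations between the domains |

**Dynamic Transfer Learning on Graphs.** The bound of Wang et al. (2024) has the form
$$\epsilon_{tgt}^{(T+1)}(h)\le \tfrac12\min_{t\le T}\big(\hat\epsilon_{src}^{(t)}(h)+\hat\epsilon_{tgt}^{(t)}(h)\big)+\tfrac{3T}{2}\tilde W_p+\text{complexity terms}. \tag{1}$$
Up to Lipschitz constants, $\tilde W_p$ is the largest discrepancy between consecutive snapshots or between the two initial snapshots. Evolution appears in (1) only as a cost.

**Problem definition.** Fix $T$ and a $2T\times2T$ correlation matrix $\Sigma$ with blocks $\Sigma_{ss},\Sigma_{st},\Sigma_{ts},\Sigma_{tt}$. Fix a $C^2$ link function $\kappa\ge0$ with $\kappa,\kappa',\kappa''$ bounded and $\beta:=\mathbb E\kappa'(z)\neq0$ for $z\sim\mathcal N(0,1)$. A multiple of the logistic function is an example. The data are generated as follows.

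- *Affinities.* The matrices $M_{src}^{(1)},\dots,M_{src}^{(T)},M_{tgt}^{(1)},\dots,M_{tgt}^{(T)}$ are obtained by applying $\Sigma^{1/2}$ to a list of $2T$ independent GOE matrices. Independently, $O$ is Haar distributed on the orthogonal group and $\theta$ is uniform on the unit sphere. At time $t$ the source has affinity $M_{src}^{(t)}$ and the target has affinity $OM_{tgt}^{(t)}O^\top$.
- *Graphs.* In each snapshot, the $N$ nodes have independent features $x_v\sim\mathcal N(0,I_d)$, and the node pairs have independent coins, uniform on $[0,1]$. With affinity $M$, the edge $uv$ is present when its coin is at most $\kappa(x_u^\top Mx_v/\sqrt d)/N$.
- *Labels.* A source node has label $\operatorname{sign}(\theta^\top x_v)$. A target node has label $\operatorname{sign}((O\theta)^\top x_v)$.

The features and coins of the two domains form four independent families, independent of the affinities, $O$ and $\theta$. Within a family, dependence across time is arbitrary, so features, labels and edges may persist or change.

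**Problem 1. Dynamic Transfer with Unaligned Features**

**Given:** $\Sigma$, $\kappa$, all $2T$ graphs with their features, all source labels, and the labels of $n$ uniformly chosen target nodes at time $T$.

**Find:** a classifier $h:\mathbb R^d\to\{\pm1\}$ with small error on a new target node at time $T+1$,
$$\epsilon(h)=\Pr_{x\sim\mathcal N(0,I_d)}\big[h(x)\ne\operatorname{sign}((O\theta)^\top x)\big].$$

All limits are taken as $d\to\infty$, with $N$ and $n$ depending on $d$.

## 3. Model

We first state the threshold and then describe the method that attains it. Proofs are in Appendix A and pseudo-code is in Appendix B.

### 3.1. Theoretical Analysis

**Definition 1 (Shared Evolution).** With $+$ denoting the pseudoinverse,
$$\Lambda=\operatorname{tr}\big(\Sigma_{ss}^{+}\Sigma_{st}\Sigma_{tt}^{+}\Sigma_{ts}\big)=\sum_{i=1}^m\rho_i^2 .$$

Whiten the two diagonal blocks of $\Sigma$ on their ranges and take a singular value decomposition of the cross block. This gives known linear combinations $A_i$ of the source affinities and $B_i$ of the target affinities such that
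$$B_i=O\Big(\rho_iA_i+\sqrt{1-\rho_i^2}\,Z_i\Big)O^\top,\qquad i=1,\dots,m, \tag{2}$$
where all $A_i,Z_i$ are independent GOE matrices. The remaining canonical components of either domain are GOE matrices independent of each other and of $(A,Z,O,\theta)$.

The first lemma connects the graphs to (2).

**Lemma 1 (Message Passing Recovers the Affinity).** For a snapshot with affinity $M$ and $N\ge d^2$, let
$$\hat M=\frac{\sqrt d}{\beta(N-1)}\sum_u x_u\Big(\sum_{v\sim u}x_v\Big)^{\!\top}. \tag{3}$$
Then $\|\hat M-M\|=O_P\big(d^{-1/2}+d\sqrt{\log d/N}\big)$.

Let $\mathsf S$ consist of the source's affinities, label direction, features, edges and labels. Let $\mathsf T$ consist of the same objects for the target, in the target's coordinates. Write $P$ for their joint law and $Q$ for the product of their marginal laws.

**Lemma 2 (Shared Information).** If $\Lambda<1$, then for all $d\ge2$ and all $N$,
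$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le K:=\exp\frac{2\Lambda}{(1-\Lambda)^2}.$$

**Theorem 1 (Sharp Threshold).** In Problem 1 the following hold.

**(a)** If $\Lambda<1$, then $I(\mathsf S;\mathsf T)\le2\Lambda/(1-\Lambda)^2$. If also $n=o(d)$, every learner has $\epsilon(h)\to1/2$ in probability, whatever $N$ and its running time.

**(b)** Suppose $\Lambda>1$, $N\ge d^{2+\gamma}$ for a fixed $\gamma>0$, and $n\to\infty$ at any rate. Then Algorithm 1 runs in polynomial time and
$$\epsilon(h)\longrightarrow\frac1\pi\arcsin\frac1{\sqrt\Lambda}\quad\text{in probability}.$$

**(c)** If all $\rho_i<1$ and $n=o(d)$, every learner satisfies
$$\liminf\ \mathbb E\,\epsilon(h)\ge c_0\Big(1+\sum_i\frac{\rho_i^2}{1-\rho_i^2}\Big)^{-1/2},$$
where $c_0>0$ is an absolute constant.

Below the threshold, the source does not help at larger label budgets either.

**Corollary 1.** Let $\Lambda<1$ and let $n$ be arbitrary. Suppose a learner has $\epsilon(h)\le e$ with probability tending to one. Then a learner that never sees the source has error at most $e+o_P(1)$, given any diverging number of additional independent labeled target examples.

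**Remarks.**

- *Why the threshold is one.* The statistics of $(A_i)$ that do not depend on coordinates are generated by traces of words $A_{w_1}\cdots A_{w_k}$. Such a word has squared correlation $\rho_{w_1}^2\cdots\rho_{w_k}^2$ with its target counterpart, once lower-order terms are removed. Over all words of length $k$, these sum to $\Lambda^k$.
- *Relation to (1).* The two results are compatible. Bound (1) controls how the risk of a given classifier drifts. Theorem 1 concerns finding the encoder, and for that task evolution is the source of information.
- *Optimality.* The threshold is exact. By (c), the error in (b) is optimal up to a constant factor when the $\rho_i$ are bounded away from one. We do not claim that it equals the Bayes error.

### 3.2. The Alignment Framework

**M1. Extracting the Shared Evolution.** We compute (3) for every snapshot and form the canonical combinations $\hat A_i,\hat B_i$. This removes the dependence between timestamps and uses no labels.

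**M2. Aligning the Domains by Long Words.** For a word $w\in[m]^k$, the noncommutative Chebyshev polynomial is
$$U_w(A)=\sum_S(-1)^{|S|}\prod_{a\text{ not covered by }S}A_{w_a}. \tag{4}$$
Here $S$ ranges over sets of disjoint pairs $\{a,a+1\}$ with $w_a=w_{a+1}$, and the product is in increasing order of $a$. For example, $U_{12}=A_1A_2$ and $U_{11}=A_1^2-I$.

Take weights $r_i\ge0$ with $\sum_ir_i^2=1$, and write $r_w=\prod_ar_{w_a}$. Define an operator on $d\times d$ matrices by
$$\mathcal P_kX=\sum_{w\in[m]^k}r_w\,U_w(B)\,X\,U_w(A)^\top. \tag{5}$$
Transposing $U_w$ reverses $w$, so $\mathcal P_k$ is self-adjoint. Although (5) has $m^k$ terms, it can be evaluated with $O(mk)$ matrix products (Appendix B).

**Theorem 2 (Alignment).** In model (2), fix $m,\rho,r$ with $\mu:=\sum_ir_i\rho_i>1$. Let $k=O(\log d)$ satisfy $\mu^k\ge d^6$. Let $\hat A_i,\hat B_i$ be any symmetric matrices that, with probability tending to one, are within $d^{-\gamma'}$ of $A_i,B_i$ in operator norm, for a fixed $\gamma'>0$. Build $\hat{\mathcal P}_k$ from them, and let $\hat X$ be its top eigenvector with $\|\hat X\|_2=1$. Then, in probability,
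$$\langle\hat X,O\rangle^2\to1-\mu^{-2},\qquad \|\hat X\|/\sqrt d\to0 .$$
All other eigenvalues are, in absolute value, at most $o_P(1)$ times the top one.

The choice $r_i=\rho_i/\sqrt\Lambda$ gives $\mu^2=\Lambda$. We use $\pm\hat X$ to carry the source classifier to the target, and the target labels only select the sign.

## 4. Case Studies

We evaluate Theorem 1 in several regimes. These are exact calculations, not experiments. In the first three rows of Table 2, $\Sigma_{ss}=\Sigma_{tt}=C$ and $\Sigma_{st}=\rho C$ with $0<\rho<1$. In the last two, the affinities within each domain are independent across time.

*Table 2. Shared evolution in five regimes.*

| Regime | Description | $\Lambda$ |
|---|---|---|
| Static | $C$ is the all-ones matrix | $\rho^2$ |
| Co-evolving | $C$ is nonsingular | $T\rho^2$ |
| Seasonal | $C$ has rank $q$ | $q\rho^2$ |
| Lagged | target at $t$ has correlation $\rho$ with source at $t-\tau$ only | $(T-\tau)\rho^2$ |
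| Uneven | target at $t$ has correlation $\rho_t\ge0$ with source at $t$ only | $\sum_t\rho_t^2$ |

**Similarity is not enough.** Static domains are below the threshold for every fixed $\rho<1$, even though the true encoder would transfer the labels perfectly.

**Slow evolution is enough.** The co-evolving row includes $C_{tt'}=a^{|t-t'|}$ for every fixed $a\in[0,1)$. Transfer fails for $T<\rho^{-2}$ and succeeds for $T>\rho^{-2}$. For fixed $\rho$, the best limiting error has order $T^{-1/2}$. With $\rho=0.6$, the limiting errors in Theorem 1(a,b) at $T=2,3,10,100$ are $0.5$, $0.41$, $0.18$ and $0.05$.

**Unrelated timestamps need not be identified.** In the uneven regime, equal weights give $\mu^2=T\bar\rho^{\,2}$, where $\bar\rho$ is the mean of the $\rho_t$. Theorem 2 applies whenever this exceeds one, even if many $\rho_t$ vanish.

## 5. Related Work

**Transfer learning and identifiability.** The bounds of Wu and He (2022), Wu et al. (2023) and Wang et al. (2024) take a common representation as given. The idea that nonstationarity makes a representation identifiable appears in Hyvärinen and Morioka (2016). Closest to our question, Shrestha and Fu (2024) remove spurious alignments by matching several pairs of conditional distributions. Gulrajani and Hashimoto (2022) and Shrestha et al. (2026) give other identifiability conditions. These works give sufficient conditions built on distribution matching, whereas Theorem 1 locates the boundary under a constant discrepancy and attains it efficiently.

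**Graph alignment.** Our graphs resemble the common-subspace model of Arroyo et al. (2021). Even et al. (2024) align two noisy copies of the same point cloud, whereas our domains have no nodes in common. For hidden permutations, thresholds arise from counting trees (Ganassali et al., 2024; Mao et al., 2024). Our lower bound follows the same principle for a hidden orthogonal map. Kunisky et al. (2024) use orthogonal invariants for tensor problems. The divergence of the generating series of trace invariants is known in physics as the Hagedorn transition (Sundborg, 2000; Aharony et al., 2004).

**Spectral methods.** The operator (5) is an analogue of non-backtracking walks (Krzakala et al., 2013), and $\mathcal P_1$ resembles a quantum expander (Hastings, 2007). We borrow second moments at logarithmic length from Hopkins and Steurer (2017). The diagram calculus for Chebyshev polynomials follows Kusalik et al. (2007) and Feldheim and Sodin (2010). The limit $1-\mu^{-2}$ has the same form as for a spiked Wigner matrix (Benaych-Georges and Nadakuditi, 2011). That result does not apply here, since our $d^2\times d^2$ operator is built from only $O(d^2)$ random variables.

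## 6. Conclusion

In a Gaussian model of sparse dynamic graphs with unaligned features, the shared evolution $\Lambda$ decides whether transfer is possible. Below one, the source is asymptotically useless. Above one, a polynomial-time method transfers labels with almost no target supervision. The case $\Lambda=1$, the exact Bayes error, graphs with $N$ of order $d^2$, unequal feature dimensions and nonlinear encoders remain open.

## Appendix A. Algorithm Analysis

We use the following known results.

**Fact 1 (Matrix Bernstein; Tropp, 2012).** Let $Y_j$ be independent centered symmetric $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le\sigma^2$. Then $\mathbb E\|\sum_jY_j\|=O(\sigma\sqrt{\log d}+b\log d)$.

**Fact 2 (First fundamental theorem for the orthogonal group; see Procesi, 1976).** The polynomial invariants of vectors $b_i$ and symmetric matrices $C_i$ under a simultaneous orthogonal change of basis are generated by $\operatorname{tr}(C_{w_1}\cdots C_{w_k})$ for $k\ge1$ and $b_i^\top C_{w_1}\cdots C_{w_k}b_j$ for $k\ge0$.

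**Fact 3 (Anderson et al., 2010).** The norm of a GOE matrix tends to $2$ in probability, and each of its moments is bounded in $d$. The normalized trace of a fixed polynomial in independent GOE matrices converges in every $L^p$, $p<\infty$, to its value at free semicircular variables.

**Fact 4 (Free Wick products; Biane and Speicher, 1998).** Let $s(f)$ be a semicircular family indexed by a real Hilbert space. Define $W$ on tensors by $W(1)=1$, $W(f)=s(f)$ and
$$W(f\otimes f_1\otimes f_2\cdots)=s(f)W(f_1\otimes f_2\cdots)-\langle f,f_1\rangle W(f_2\otimes\cdots).$$
Then $W$ is an isometry from the direct sum of the tensor powers into $L^2$, and
$$W(f_1\otimes\cdots\otimes f_J)\,W(g_J\otimes\cdots\otimes g_1)=\sum_{a=0}^J\prod_{j>a}\langle f_j,g_j\rangle\;W(f_1\otimes\cdots\otimes f_a\otimes g_a\otimes\cdots\otimes g_1).$$

### A.1. Proof of Lemma 1

Condition on $M$. With probability tending to one, $\|M\|\le3$ and $|\operatorname{tr}M^2/d-1|\le d^{-1/2}$. Let $x,x'$ be independent features and put $\zeta=x^\top Mx'/\sqrt d$.

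*Bias.* Gaussian integration by parts in $x$ and $x'$ gives
$$\beta\,\mathbb E\hat M=\sqrt d\;\mathbb E[\kappa(\zeta)xx'^\top]=\mathbb E[\kappa'(\zeta)]\,M+d^{-1/2}M\,\mathbb E[\kappa''(\zeta)x'x^\top]\,M .$$
Testing against unit vectors shows that the last expectation has norm at most $\sup|\kappa''|$. Given $x'$, the variable $\zeta$ is centered Gaussian with variance $|Mx'|^2/d$, and this variance is within $O(d^{-1/2})$ of $1$ in $L^1$. Hence $\mathbb E\kappa'(\zeta)=\beta+O(d^{-1/2})$, and $\|\mathbb E\hat M-M\|=O(d^{-1/2})$.

*Feature noise.* The mean of $\hat M$ given the features is $\sqrt d/\beta$ times a U-statistic with kernel $\kappa(\zeta)xx'^\top$. The kernel has mean squared Frobenius norm $O(d^2)$. Its conditional mean given either argument has mean squared Frobenius norm $O(d)$, because $|\mathbb E_{x'}\kappa(\zeta)x'|\le\sup\kappa$. By Hoeffding's decomposition, the mean squared Frobenius fluctuation is $O(d(d/N+d^2/N^2))=O(d^2/N)$.

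*Edge noise.* With probability tending to one,
$$\max_v|x_v|^2=O(d+\log N),\qquad \sum_v|x_v|^2=O(Nd),\qquad \Big\|\sum_vx_vx_v^\top\Big\|=O(N).$$
Given the features, apply Fact 1 to the centered versions of $\mathbf 1\{u\sim v\}(x_ux_v^\top+x_vx_u^\top)$. Edge probabilities are $O(1/N)$, and
$$(x_ux_v^\top+x_vx_u^\top)^2\preceq2|x_v|^2x_ux_u^\top+2|x_u|^2x_vx_v^\top .$$
So $\sigma^2=O(Nd)$ and $b=O(d+\log N)$. After the scaling in (3), this contributes $O_P(d\sqrt{\log d/N})$. ∎

### A.2. Proof of Lemma 2

The objects $\mathsf S$ and $\mathsf T$ are generated from $(A,\theta)$ and $(B,O\theta)$ by independent channels. By data processing, it suffices to treat these two pairs.

Under both $P$ and $Q$, the two label directions are independent and uniform. Condition on them, and change basis in each domain so that both equal $e_1$. Under $Q$, the tuples $A$ and $B$ consist of independent GOE matrices. Under $P$, they satisfy (2) with $O$ Haar distributed on the stabilizer $G\cong O(d-1)$ of $e_1$.

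For $\nu\in\mathbb N^m$, let $\mathcal H_\nu$ be the span of the Hermite polynomials having degree $\nu_i$ in the entries of $A_i$. Let $(h_{\nu,\alpha})_\alpha$ be an orthonormal basis of it. All $\rho_i$ are less than one, so Mehler's formula gives, in $L^2(Q)$,
$$\frac{dP}{dQ}=\sum_\nu\rho^\nu\sum_\alpha\mathbb E_{g\in G}\big[h_{\nu,\alpha}(gAg^\top)\big]\,h_{\nu,\alpha}(B).$$
Averaging over $G$ is the orthogonal projection onto the invariant subspace $\mathcal H_\nu^G$. Therefore
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\sum_\nu\rho^{2\nu}\dim\mathcal H_\nu^G. \tag{6}$$

Taking leading terms identifies $\mathcal H_\nu$, as a representation of $G$, with the homogeneous polynomials of multidegree $\nu$. Write
$$A_i=\begin{pmatrix}a_i&b_i^\top\\ b_i&C_i\end{pmatrix}.$$
By Fact 2, the invariants have a generating set with two members for each nonempty word $w$. One is the trace of the corresponding product of the $C_i$. The other is $a_{w_1}$ if $w$ has length one, and $b_{w_1}^\top C_{w_2}\cdots C_{w_{k-1}}b_{w_k}$ otherwise. Both have the multidegree of $w$.

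Monomials in these generators span the invariants. With $\rho_w=\prod_a\rho_{w_a}$, the sum (6) is thus at most
$$\prod_{w\ne\emptyset}(1-\rho_w^2)^{-2}\le\exp\Big(\frac2{1-\Lambda}\sum_{w\neq\emptyset}\rho_w^2\Big)=K .$$
Here we used $\rho_w^2\le\Lambda$ and $\sum_{w\in[m]^k}\rho_w^2=\Lambda^k$. ∎

### A.3. Moments of the Word Operator

The map $O$ only conjugates $\mathcal P_k$ by the isometry $X\mapsto OX$. We therefore take $O=I$ in A.3 and A.4.

**Gluings.** Draw the trace of a product as a polygon, with one side per factor and one corner per summation index. A *gluing* of a family of polygons pairs their sides and chooses, for each pair, one of the two ways to match their ends. It produces a closed surface. A *vertex* is a class of identified corners, and its *degree* is the number of corners in the class. A vertex has degree one exactly when two adjacent sides are *folded* onto each other at their common corner.

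Suppose there are $2\ell$ sides in total. By Wick's formula, the expected product of the traces is a sum over gluings. A gluing with $V$ vertices contributes $d^{V-\ell}$ times one factor for each pair of sides. The factor is $\delta_{ij}$ for $(A_i,A_j)$ or $(B_i,B_j)$, and $\rho_i\delta_{ij}$ for $(A_i,B_j)$.

Now let each trace be a product of *blocks* $U_w(A)$ or $U_w(B)$, each drawn with one side per letter. Call the corners between blocks *junctions*, and call a gluing *admissible* if all its folds are at junctions. The same formula then holds with the sum restricted to admissible gluings.

To see this, note that a fold inside a block contributes a free index, a factor $1/d$, and the indicator that its two letters agree. What remains is a gluing with those two sides deleted. Distinct folds use disjoint pairs of sides. Thus (4) performs exactly the inclusion–exclusion that removes folds inside blocks. In particular, all remaining terms are nonnegative.

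We apply this to the operator trace
$$\operatorname{Tr}\mathcal P_j^{2p}=\sum_{w^1,\dots,w^{2p}\in[m]^j}\ \prod_{a}r_{w^a}\;\operatorname{tr}\Big(\prod_aU_{w^a}(B)\Big)\operatorname{tr}\Big(\prod_aU_{w^a}(A)\Big).$$
There are two polygons with $\ell=2pj$ sides each, and they carry the same letter at the same position. Call a position *straight* if its two sides, one in each polygon, are glued together. For a gluing $\Gamma$, let $f$ be the number of straight positions and put $g=\ell-V$.

**Lemma 3.** For $\ell\ge4$,
$$\mathbb E\operatorname{Tr}\mathcal P_j^{2p}=\sum_{\Gamma\text{ admissible}}d^{-g}\,\omega(\Gamma),\qquad0\le\omega(\Gamma)\le\mu^f .$$
Always $g\ge-2$, and at most $(4\ell)^{12g+32p+2}$ admissible gluings have a given value of $g$.

*Proof.* The weight $\omega$ is the sum over letters of the $r$-factors and pair factors. The side pairs define a 2-regular multigraph on the $\ell$ positions, and letters must be constant on its cycles. A loop is a straight position and contributes $\sum_ir_i\rho_i=\mu$. A cycle of length $q\ge2$ contributes at most $\sum_ir_i^q\le1$. This bounds $\omega$.

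The surface has at most two components and Euler characteristic $V-\ell+2=2-g$. Hence $g\ge-2$.

For the count, $\sum_{\text{vertices}}(\deg-2)=2g$, and at most $4p$ vertices have degree one. So at most $3(2g+4p)$ corners lie at vertices of degree at least three. Call a corner *irregular* if its vertex does not have degree two. There are at most $6g+16p$ irregular corners.

At any other corner, the two incident side-ends are matched with the two side-ends at a single other corner. The gluing of one side therefore determines the gluing of the next. It follows that $\Gamma$ is determined by its irregular corners, the gluing of the side after each of them, and the gluing of the first side of each polygon. The number of choices is at most $(2\ell+1)^{6g+16p}(4\ell)^{6g+16p+2}$. ∎

When $(4\ell)^{12}\le d/2$, summing geometric series gives
$$\sum_{\Gamma\text{ admissible}} d^{-g}\le2d^2(4\ell)^{32p},\qquad\sum_{\Gamma\text{ admissible},\ g\ge1}d^{-g}\le\frac{2(4\ell)^{32p+14}}d. \tag{7}$$

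For the rest of A.3, let $k$ be as in Theorem 2. Put $s_J=\sum_{a=0}^J\mu^{-2a}$ and $s=(1-\mu^{-2})^{-1}$.

**Lemma 4.** With probability tending to one, $\max_{j\le k}\mu^{-j}\|\mathcal P_j\|=O(\log^{32}d)$. Moreover,
$$\mu^{-2k}\,\mathbb E\operatorname{Tr}\mathcal P_k^2\le s^2+o(1).$$

*Proof.* Take $p=\lceil\log d\rceil$. For $1\le j\le k$, Lemma 3 and (7) give
$$\mathbb E\|\mathcal P_j\|^{2p}\le2d^2(8pk)^{32p}\mu^{2pj}.$$
So $\|\mathcal P_j\|>e^2(8pk)^{16}\mu^j$ has probability at most $2d^{-2}$. A union bound proves the first claim.

For the second claim, take $p=1$ and $j=k$, and divide the expansion by $\mu^{2k}$. By (7), gluings with $g\ge1$ contribute $O(k^{46}/d)$. Gluings with $f\le3k/2$ contribute $O(d^2k^{32}\mu^{-k/2})=O(k^{32}/d)$. It remains to classify the gluings with $g\le0$ and $f>3k/2$.

Such a gluing is connected, so $g=0$ and the surface is a sphere. The glued sides form a connected plane graph with two faces, that is, one cycle with trees attached. The cycle edges are exactly the pairs joining the two polygons. Each polygon runs once around the cycle, making excursions around trees between cycle edges.

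Since $f>k$, both blocks of each polygon contain a cycle edge. The two junctions of a polygon therefore lie in different gaps between cycle edges. Leaves occur only at junctions, so every nonempty excursion has one leaf and goes out and back along a path. In other words, the first polygon is zipped shut for $a\ge0$ pairs of sides at one junction and $b\ge0$ pairs at the other. The second is zipped for $a'$ and $b'$ pairs. All other sides lie on the cycle.

Three straight positions have the same cyclic order in both polygons, so the polygons traverse the cycle in the same direction. Choose one straight position in each block. Counting cycle edges on the two arcs between them gives $a=a'$ and $b=b'$. Every cycle position is then straight, and $(a,b)$ determines the gluing.

Each zipped pair of positions contributes $\sum_ir_i^2=1$, so $\omega=\mu^{2k-2a-2b}$. Summing over $a,b\ge0$ gives at most $\mu^{2k}s^2$. ∎

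**Lemma 5.** Fix $J\ge1$ and let $\xi_J=\mu^{-J}\mathcal P_JI$. Then $\langle\xi_J,I\rangle\to1$ and $\|\xi_J\|_2^2\to s_J$ in $L^2$, and $\|\xi_J\|=O_P(1)$. For $k>2J$,
$$\mu^{-k}\,\mathbb E\langle\xi_J,\mathcal P_k\xi_J\rangle\ge s_J^2 .$$

*Proof.* The matrix $\xi_J$ is a fixed polynomial in $(A,B)$, so Fact 3 bounds its norm and reduces the two limits to a free computation. In the limit, $A_i=s(\alpha_i)$ and $B_i=s(\alpha_i')$, where both families of vectors are orthonormal and $\langle\alpha_i,\alpha_j'\rangle=\rho_i\delta_{ij}$. The polynomials (4) satisfy the recursion in Fact 4. Hence $\xi_J$ corresponds to $\sum_{a=0}^J\mu^{-a}Y_a$, where
$$Y_a=\sum_{w\in[m]^a}r_w\,W(\alpha'_{w_1}\otimes\cdots\otimes\alpha'_{w_a}\otimes\alpha_{w_a}\otimes\cdots\otimes\alpha_{w_1}).$$
The $Y_a$ are orthonormal and $Y_0=1$. This gives both limits.

For the inequality, $\mu^{2J}\langle\xi_J,\mathcal P_k\xi_J\rangle$ equals
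$$\frac1d\sum_{u,w,u'}r_ur_wr_{u'}\operatorname{tr}\Big(U_u(B)U_w(B)U_{u'}(B)\,\big[U_u(A)U_w(A)U_{u'}(A)\big]^\top\Big),$$
where the three words have lengths $J,k,J$. This is one polygon, with a $B$-half and an $A$-half.

Given $0\le a,b\le J$, zip $a$ pairs at the junction $u|w$ and $b$ pairs at the junction $w|u'$, in both halves. Close the remaining polygon by gluing each $B$-side to the $A$-side at the same position. The result is a tree with $k+2J$ edges whose leaves are all junctions. It is admissible, its factor $d^{V-\ell}=d$ cancels the prefactor $1/d$, and its weight is $\mu^{k+2J-2a-2b}$. These gluings are distinct, and all others contribute nonnegatively. Summing over $a,b$ proves the inequality. ∎

### A.4. Proof of Theorem 2

Let $\Pi_J$ be the rank-one operator $X\mapsto\langle\xi_J,X\rangle\xi_J$. Lemmas 4 and 5 give
$$\mathbb E\operatorname{Tr}\big(\mu^{-k}\mathcal P_k-\Pi_J\big)^2\le s^2-2s_J^2+s_J^2+o(1)=s^2-s_J^2+o(1). \tag{8}$$

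We next replace $\mathcal P_k$ by $\hat{\mathcal P}_k$. Appendix B shows that the formal series $\mathcal P(z)=\sum_jz^j\mathcal P_j$ is the inverse of the series $H(z)$ given by
$$H(z)X=(1-z^2)X+\sum_i\frac{z^2r_i^2(B_i^2X+XA_i^2)-zr_i(1+z^2r_i^2)B_iXA_i}{1-z^2r_i^2}. \tag{9}$$
The same identity holds with hats.

Work modulo $z^{k+1}$ with the submultiplicative norm $\|F\|_*=\sum_{j\le k}\mu^{-j}\|F_j\|$. With probability tending to one, Lemma 4 gives $\|\mathcal P\|_*=O(\log^{33}d)$. With probability tending to one we also have $\|A_i\|,\|B_i\|\le3$, so every coefficient of $\hat H-H$ has norm $O(d^{-\gamma'})$ and $\|\hat H-H\|_*=O(d^{-\gamma'})$. The Neumann series for $\hat H^{-1}$ then gives
$$\mu^{-k}\|\hat{\mathcal P}_k-\mathcal P_k\|\le\|\hat{\mathcal P}-\mathcal P\|_*=O(d^{-\gamma'}\log^{66}d)\to0 .$$

Fix a small $\delta>0$. By (8), for every large fixed $J$ and all large $d$, we have $\|\mu^{-k}\hat{\mathcal P}_k-\Pi_J\|\le\delta$ with probability at least $1-\delta$. The nonzero eigenvalue of $\Pi_J$ tends to $s_J\ge1$.

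On this event, Weyl's inequality shows that all other eigenvalues of $\mu^{-k}\hat{\mathcal P}_k$ have absolute value at most $\delta$. The Davis–Kahan theorem puts $\hat X$ within $O(\delta)$ of $\pm\xi_J/\|\xi_J\|_2$ in the norm $\|\cdot\|_2$. By Lemma 5,
$$\langle\hat X,I\rangle^2=1/s_J+O(\delta)+o_P(1),\qquad\|\hat X\|\le O(\delta)\sqrt d+O_P(1).$$
Let $J\to\infty$ and then $\delta\to0$. Since $1/s=1-\mu^{-2}$, the theorem follows. ∎

### A.5. Proofs of Theorem 1 and Corollary 1

Two homogeneous halfspaces at angle $\alpha$ disagree on a set of Gaussian measure $\alpha/\pi$.

**Part (a).** Jensen's inequality and Lemma 2 give $I(\mathsf S;\mathsf T)\le\log K$.

Under $Q$, the target direction is uniform and independent of the source and of the unlabeled target data. Condition on those data, on the choice of labeled nodes and on the learner's randomness. The learner then has at most $2^n$ possible outputs.

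For a fixed output, the error is a function of the target direction with mean $1/2$ and geodesic Lipschitz constant $1/\pi$. Concentration on the sphere and a union bound give
$$Q\big(|\epsilon(h)-\tfrac12|>\delta\big)\le2^{n+1}e^{-c\delta^2d}\to0 .$$
By Cauchy–Schwarz, $P(E)\le\sqrt{K\,Q(E)}$ for every event $E$, which proves (a).

**Part (b).** By Lemma 1, Theorem 2 applies with $\mu^2=\Lambda$ and any $\gamma'<\min(1,\gamma)/2$. The eigenvalue ratio is $o_P(1)$, and a Gaussian start has correlation of order $1/d$ with the top eigenvector. So $\lceil\log d\rceil$ power iterations find that eigenvector up to sign and an $o_P(1)$ error in $\|\cdot\|_2$. The computed $\hat X$ therefore satisfies both limits in Theorem 2.

The direction $\theta$ is uniform and independent of $(\hat X,O)$, since $\hat X$ uses no labels. For a fixed matrix $F$, the variable $\theta^\top F\theta$ has mean $\operatorname{tr}F/d$ and variance $O(\|F\|_2^2/d)$. Apply this to $O^\top\hat X$ and to $\hat X^\top\hat X$, using $\|\hat X^\top\hat X\|_2\le\|\hat X\|=o_P(\sqrt d)$. In probability,
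$$|(O\theta)^\top\hat X\theta|\to\sqrt{1-1/\Lambda},\qquad|\hat X\theta|\to1 .$$

The estimate $\hat\theta$ in Algorithm 1 is unbiased, with $\mathbb E|\hat\theta-\theta|^2=O(d/N)$. Thus $|\hat X(\hat\theta-\theta)|=O_P(d/\sqrt N)\to0$. One of the two candidates $\pm\hat X\hat\theta$ therefore has error tending to $e=\pi^{-1}\arcsin\Lambda^{-1/2}<1/2$, and the other has error tending to $1-e$.

Since $N/d\to\infty$, uniform convergence over halfspaces gives the same limits for the errors on the $N$ target nodes at time $T$. A random sample of $n\to\infty$ of these nodes selects the better candidate with probability tending to one.

**Part (c).** Given $\theta$, choose at least $e^{cd}$ unit vectors $u_j\perp\theta$ at mutual distance at least $1/2$. Let $G_j$ rotate $\theta$ toward $u_j$ by an angle $\alpha\le1$ and fix the orthogonal complement of their span. Generate $O=O_0G_j$, with $O_0$ Haar distributed and $j$ uniform. This leaves the model unchanged.

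Reveal $O_0$ and the whole source. The GOE density is proportional to $\exp(-d\operatorname{tr}Z^2/4)$, and $\|G_j-I\|_F^2\le2\alpha^2$. Comparing the law of $B$ with its law when $G_j$ is replaced by $I$ bounds the information in $B$ about $j$ by
$$\sum_i\frac{d\rho_i^2}{4(1-\rho_i^2)}\,\mathbb E\|G_jA_iG_j^\top-A_i\|_F^2=O(d\alpha^2\Lambda'),\qquad\Lambda'=\sum_i\frac{\rho_i^2}{1-\rho_i^2}.$$
The unlabeled target graphs add nothing given $B$, and the labels add at most $n\log2=o(d)$.

Take $\alpha=c'(1+\Lambda')^{-1/2}$ for a small absolute constant $c'$. By Fano's inequality, for large $d$ every estimate of $j$ fails with probability at least $1/2$. The candidate halfspaces disagree pairwise on measure at least $\sin\alpha/(2\pi)$, so a classifier with error below $\sin\alpha/(4\pi)$ identifies $j$. Hence $\mathbb E\,\epsilon(h)\ge\sin\alpha/(8\pi)$. ∎

**Proof of Corollary 1.** Let $n'\to\infty$ be the number of additional examples, and let $E=\{\epsilon(h)\le e\}$. The law of $\mathsf T$ is the same under $P$ and $Q$. By Markov's inequality, with probability tending to one,
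$$P(E\mid\mathsf T)\ge\tfrac12,\qquad\mathbb E_Q\big[(dP/dQ)^2\mid\mathsf T\big]\le K\sqrt{n'} .$$
Cauchy–Schwarz then gives $Q(E\mid\mathsf T)\ge1/(4K\sqrt{n'})$.

Run the learner $n'$ times on the true target data, each time with an independently simulated source. With probability tending to one, some run has error at most $e$. Choose among the runs using the additional examples. By Hoeffding's inequality, this costs $O_P(\sqrt{\log n'/n'})$. ∎

## Appendix B. Optimization and Pseudo Code

Let $w^-$ be the word $w$ without its first letter. Splitting (4) according to whether $S$ covers the first position gives
$$U_{iw}(A)=A_iU_w(A)-\mathbf 1\{w_1=i\}\,U_{w^-}(A).$$
Put $X_j=\mathcal P_jX_0$, and define
$$L_{j,i}=\sum_{u\in[m]^{j-1}}r_uU_{iu}(B)X_0U_u(A)^\top,\qquad R_{j,i}=\sum_{u\in[m]^{j-1}}r_uU_u(B)X_0U_{iu}(A)^\top .$$
Substituting the recursion for $U_{iw}$ and using $\sum_ir_i^2=1$ gives
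$$\begin{aligned}X_{j+1}&=\sum_ir_iB_iX_jA_i-\sum_ir_i^2\,(B_iL_{j,i}+R_{j,i}A_i)+X_{j-1},\\ L_{j+1,i}&=B_iX_j-r_iR_{j,i},\\ R_{j+1,i}&=X_jA_i-r_iL_{j,i},\end{aligned} \tag{10}$$
with $X_{-1}=L_{0,i}=R_{0,i}=0$. This holds for arbitrary symmetric matrices $A_i,B_i$.

In terms of generating series in $z$, the last two equations give
$$L_i(z)=\frac{z\big(B_iX(z)-zr_iX(z)A_i\big)}{1-z^2r_i^2},\qquad R_i(z)=\frac{z\big(X(z)A_i-zr_iB_iX(z)\big)}{1-z^2r_i^2}.$$
The first equation then becomes $H(z)X(z)=X_0$, with $H$ as in (9).

**Algorithm 1. Transfer by Shared Evolution**

**Input:** the data of Problem 1, with $\Lambda>1$.

1. Compute (3) for all $2T$ snapshots and form the canonical combinations $\hat A_i,\hat B_i$.
2. Set $r_i=\rho_i/\sqrt\Lambda$ and $k=\lceil12\log d/\log\Lambda\rceil$. Draw $\hat X$ with independent standard Gaussian entries.
3. Repeat $\lceil\log d\rceil$ times: replace $\hat X$ by $\hat{\mathcal P}_k\hat X$ using (10), and rescale to $\|\hat X\|_2=1$.
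4. Compute $\hat\theta=\sqrt{\pi/2}\,N^{-1}\sum_vy_vx_v$ from the source features and labels at time $T$.
5. Return whichever of $x\mapsto\pm\operatorname{sign}\big((\hat X\hat\theta)^\top x\big)$ makes fewer mistakes on the labeled target nodes.

For fixed $\Sigma$ and $\kappa$, the expected cost is $O(Nd^2+d^3\log^2d)$ arithmetic operations.
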